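# How Much Shrinking Removes the Dimension? Sharp Thresholds for Bi-criteria Independent Set of Unit Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

The NN-Baker framework approximates the maximum independent set of unit balls in a bi-criteria sense: it may lose a factor $\alpha$ in the number of balls, and it may shrink them by a factor $\beta$. Its cost is linear in the number of balls, but doubly exponential in the dimension. We ask how much shrinking is needed to remove this dependence on the dimension, and we find two sharp thresholds. In arbitrary dimension, an approximation scheme exists if and only if $\beta\ge\sqrt3$, and a constant factor is achievable if and only if $\beta>\sqrt2$. For $\beta^2=2+\eta$ and $\eta\to0$, the best factor is $\Theta\big(1/(\eta\log(1/\eta))\big)$. The lower bounds assume that NP has no randomized quasi-polynomial algorithms. Their main ingredient is a reduction that moves a constraint system into Hamming space while barely increasing its value.

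## 1 Introduction

Geometry makes the maximum independent set problem (MIS) much easier. For unit balls in a fixed dimension $d$, the shifting technique gives a polynomial-time approximation scheme [1, 2]. McCarty, Zhao, Sidiropoulos and Wang [3] combine shifting with a second relaxation. Their *$(\alpha,\beta)$-bi-criteria approximation* returns at least a $1/\alpha$ fraction of the optimal number of balls, and these need only be disjoint after their radii are divided by $\beta$. The input then splits into pixelated cells of bounded size, each of which can be handed to a neural network.

The cost of a cell grows very quickly with $d$. The $(1+\Theta(\varepsilon),1+\Theta(\delta))$-approximation of [3] takes time $(1/(\varepsilon\delta))^{(d/\varepsilon)^{O(d)}}n$, and no bound is given on the size of the network. Yet one motivation in [3] is graphs embedded in a latent space, where $d$ need not be small.

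Enough shrinking does remove the dimension: by the triangle inequality, the greedy algorithm is a $(1,2)$-approximation in every metric space. What happens between $\beta=1+\delta$ and $\beta=2$?

**Our work.** Let $\alpha^*(\beta)\in[1,\infty]$ be the infimum of the constants $\alpha$ that admit a randomized polynomial-time $(\alpha,\beta)$-approximation when $d$ is part of the input.

**Theorem 1.1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, and let $\beta\ge1$.*

1. *$\alpha^*(\beta)=1$ if and only if $\beta\ge\sqrt3$.*
2. *$\alpha^*(\beta)<\infty$ if and only if $\beta>\sqrt2$.*
3. *$\alpha^*(\sqrt{2+\eta})=\Theta\Big(\dfrac1{\eta\log(1/\eta)}\Big)$ as $\eta\to0^+$.*

The algorithms (Section 2) are unconditional. They also give the factor $O(\log n/\log\log n)$ at $\beta=\sqrt2$. Section 3 proves hardness below $\sqrt3$. It shows that the cost of a cell drops from doubly to singly exponential at that point.

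The main work is the lower bound near $\sqrt2$ (Section 4). Instances with large gaps are typically built on expanders. But a point whose many neighbors are pairwise more than $\sqrt2$ times as far from each other as from it lies close to their centroid, and this is at odds with expansion. We therefore replace the hard instance by a much larger one that fits into Hamming space, and we prove that the replacement gives almost no room for cheating (Theorem 4.2).

### 1.1 More on related work

In fixed dimension and without shrinking, local search gives an $n^{O(1/\varepsilon^d)}$-time scheme [4]. The running time $n^{O(1/\varepsilon^{d-1})}$ of shifting was recently shown to be optimal under Gap-ETH [5]. Shrinking has been studied for planar objects [6]. The case $\alpha=1$ is max-min dispersion, where the factor 2 is optimal in general metrics [7].

The closest work in spirit is that of Afshani and Hatami [8], on the analogous question for maximum *clique*. They give a $(1,\sqrt2+\varepsilon)$-approximation and rule out $(95/94-\varepsilon,\sqrt{4/3}-\varepsilon)$. For independent set, we know of no earlier dimension-free scheme with $\beta<2$, and of no result excluding all constants $\alpha$ for a fixed $\beta>1$.

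For $\beta^2=2+\eta$, our problem resembles MIS in $K_{1,k+1}$-free graphs with $k\approx2/\eta$. The optimal factor there is $(1/4+o(1))k$ [9]. Theorem 1.1 shows that Euclidean geometry is worth a further factor $\Theta(\log k)$.

Several ingredients are borrowed. The scheme at $\sqrt3$ is a short combination of Hurkens–Schrijver local search [10] with an observation used for Euclidean $k$-supplier [11]. Our rounding uses Shearer's theorem [12]; local sparsity of ball graphs was exploited for sphere packings in [13]. Wires with $120^\circ$ junctions appear in planar clustering reductions [14]. The main reduction uses locally dense codes [15], which were applied to closest pair in [16]. It also draws on the number-on-forehead model [17], on sampling arguments for dense constraint problems [18], and on random sparsification [19].

## 2 Dimension-free algorithms

### 2.1 Preliminaries

A set is *$r$-separated* if its pairwise distances exceed $r$. Let $P_r(X)$ be the largest size of an $r$-separated subset of $X\subset\mathbb Q^d$, and let $n=|X|$. After rescaling, the definition of [3] reads as follows: an **$(\alpha,\beta)$-approximation** outputs a 1-separated set $Y\subseteq X$ with $\mathbf E|Y|\ge P_\beta(X)/\alpha$. Let $G_X$ be the graph joining points of $X$ at distance at most 1.

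We use a standard packing bound.

**Lemma 2.1.** *A closed ball of squared radius $\varrho\in(0,\beta^2/2)$ contains fewer than $\beta^2/(\beta^2-2\varrho)$ points of any $\beta$-separated set.*

Indeed, $m\ge2$ such points satisfy $\binom m2\beta^2<\sum_{i<j}\|x_i-x_j\|^2\le m^2\varrho$. All remaining proofs are in the Supplement.

### 2.2 Local search for $\beta\ge\sqrt3$

**Algorithm Swap-MIS.** Let $b=\lceil1/\varepsilon\rceil$, and start with $Y=\emptyset$. Call a connected set $Z$ of at most $2b$ vertices of $G_X$ *improving* if $Y\triangle Z$ is independent and larger than $Y$. While there is an improving set $Z$, replace $Y$ by $Y\triangle Z$.

**Theorem 2.2.** *Swap-MIS is a $(1+\varepsilon,\sqrt3)$-approximation in every dimension, and takes time $n^{O(1/\varepsilon)}$ once $G_X$ is built. For fixed $\beta>\sqrt3$, there is also a $(1+\varepsilon,\beta)$-approximation with expected running time $2^{O(d/\varepsilon)}n$.*

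### 2.3 Linear programming near $\sqrt2$

**Algorithm Round-MIS.** Assume $n\ge2$.

**Step 1: A family of test balls.** Take all balls of squared radius $8/9$ centered at $(u+v)/2$, for $u,v\in X$ (possibly equal). Add further balls, and set a parameter $\kappa$, as follows.

- If $\beta^2=2+\eta$ with $0<\eta\le1$, add the unit balls centered at points of $X$. Set $\kappa=1+2/\eta$.
- If $\beta^2=2-\gamma$ with $0\le\gamma<1/16$, let $T$ be the largest even integer at most $\min\{1/(4\gamma),2\log_2n\}$. Add the balls of squared radius $1-1/(4T)$ centered at $v\pm(z-v)/(2T)$, for $v,z\in X$. Set $\kappa=128n^{16\gamma}\log_2n$.

**Step 2: The linear program.** Maximize $w(X)=\sum_vw_v$ over $w\in[0,1]^X$, requiring the weight of each test ball to be at most the bound of Lemma 2.1.

**Step 3: Rounding.** Discard the points whose neighbors have total weight above $4\kappa$. Sample each remaining point $v$ independently with probability $w_v/(16\sqrt\kappa)$. From the sampled graph, delete all vertices that lie in a triangle or have degree above $\sqrt\kappa$. Run Shearer's algorithm on the rest.

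**Theorem 2.3.** *Round-MIS is a polynomial-time $(O(\kappa/\log\kappa),\beta)$-approximation. Its factor is thus $O\big(1/(\eta\log(2/\eta))\big)$ for $\beta^2=2+\eta$, and $O(n^{16\gamma}\log n/\log\log n)$ for $\beta^2=2-\gamma$.*

## 3 Hardness below $\sqrt3$

**Theorem 3.1.** *There is $\varepsilon_0>0$ such that, for every $1\le\beta<\sqrt3$, computing a $(1+\varepsilon_0,\beta)$-approximation is NP-hard in dimension $O(\log n)$. Under the randomized Exponential Time Hypothesis, it therefore cannot be done in time $2^{2^{o(d)}}\mathrm{poly}(n)$.*

**Remark 3.2.** For fixed $\varepsilon$ and $\delta$, a cell of NN-Baker has $2^{O(d\log d)}$ pixels. If $\beta>\sqrt3$, running Swap-MIS on sufficiently fine pixels gives a cell solver of circuit size $2^{O(d\log d)}$, and hence a deep network of that size. If $\beta<\sqrt3$, cell solvers of circuit size $2^{2^{o(d)}}$ that yield a $(1+\varepsilon_0,\beta)$-approximation would give circuits of size $2^{n^{o(1)}}$ for all of NP.

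## 4 Hardness near $\sqrt2$

### 4.1 Tuple systems

An *$R$-system* is a set $V$ of size $N$ with an explicitly given distribution $\mathcal D$ on $R$-tuples of distinct elements, in which every element appears with probability $R/N$. An *exact hitting set* contains exactly one entry of every tuple in the support. For $\phi:\{0,1\}^R\to\mathbb R$, put
$$\mathrm{val}_\phi(\mathcal D)=\max_{f:V\to\{0,1\}}\ \mathbf E_{v\sim\mathcal D}\,\phi(f(v_1),\dots,f(v_R)).$$
A family of tuples is identified with the uniform distribution on it. Let $\phi_\Lambda$ be the function whose value on a vector with $j$ ones is
$$\mathbf 1_{j=1}-j/2-\Lambda\mathbf 1_{j\ge2}.$$

**Lemma 4.1.** *For every integer $\Lambda\ge100$ there is $R=\Lambda^{O(1)}$ such that it is NP-hard to distinguish $R$-systems with an exact hitting set (YES) from those with $\mathrm{val}_{\phi_\Lambda}\le3/(2\Lambda)$ (NO).*

### 4.2 Moving a tuple system into Hamming space

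Fix $R\ge2$, a function $\phi:\{0,1\}^R\to[-1,1]$, and $\varepsilon,\zeta\in(0,1/10)$ with $1/\zeta$ an integer. These are constants, and asymptotic notation refers to $N\to\infty$. Let $\mathbb F$ be a field of characteristic 2 and constant size $L\ge R^2/\varepsilon$. Put $t=\lceil9R^2/\varepsilon^2\rceil$.

**Step 1: A locally dense code.** Let $s$ be the least multiple of $1/\zeta$ above $\log_2N$, and put $r=(1-\zeta)s$. Let $m=2^\ell-1$ be least with $m^\zeta\ge2s^2$. The BCH construction [20] gives a binary $r\ell\times m$ matrix $H$ in which any $2r$ columns are linearly independent, over $\mathbb F_2$ and hence over $\mathbb F$.

We have $\binom ms/2^{r\ell}\ge(m^\zeta/(2s))^s\ge s^s$. So there is a family $\mathcal J$ of
$$K=s^s=N^{\omega(1)}$$
subsets $J\subset[m]$ of size $s$ with a common syndrome $H1_J=\mathbf u$. Note that $\mathbf u\neq0$, since $s\le2r$. Define
$$\Gamma=\{x\in\mathbb F^m: Hx=c(x)\mathbf u\text{ for some }c(x)\in\mathbb F\},$$
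and call $c(x)$ the *color* of $x$.

A *line* is a set $z=x+\mathbb F1_J$ with $x\in\Gamma$ and $J\in\mathcal J$. It has exactly one point $z(c)$ of each color $c$. Every point lies on $K$ lines, which meet only there.

**Step 2: Random labels.** An *$i$-fiber* of $\Gamma^t$ is the copy of $\Gamma$ obtained by fixing all blocks except the $i$th. Give every fiber an independent label
$$\lambda=((v_1,c_1),\dots,(v_R,c_R)),$$
where $v\sim\mathcal D$ and, independently, $c_1,\dots,c_R$ are uniformly random distinct colors. For $x\in\Gamma^t$, read the label of the $i$-fiber through $x$. Put $\pi_i(x)=v_a$ if $c(x_i)=c_a$, and $\pi_i(x)=\bot$ if there is no such $a$.

**Step 3: The new system.** Let
$$X=\{x\in\Gamma^t:\pi_1(x)=\dots=\pi_t(x)\ne\bot\},$$
viewed as a set of words in $\mathbb F^{mt}$. For each $i$-fiber and each line $z$ in it, form the tuple $(z(c_1),\dots,z(c_R))$ using the colors in the label of the fiber. Put this tuple in $\mathcal Q_i$ if all its entries lie in $X$. Let $\mathcal Q=\bigcup_i\mathcal Q_i$.

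**Theorem 4.2.** *The construction takes time $2^{\mathrm{polylog}\,N}$. For an explicit $D=N^{\omega(1)}$, with probability $1-o(1)$ we have $|X|=N^{\omega(1)}$ and the following.*

- **(P1)** *Every word of $X$ lies in $(1\pm o(1))D$ tuples.*
- **(P2)** *Each tuple has a support of $s$ positions, and any two of its words differ exactly there. Distinct supports share at most $\zeta s$ positions. A tuple is determined by its support and one of its words.*
- **(P3)** *Distinct words are at Hamming distance at least $(1-2\zeta)s$.*
- **(P4)** *If $\mathcal D$ has an exact hitting set, then $\mathcal Q$ has an exact hitting set $X^*$ with pairwise Hamming distances at least $2(1-2\zeta)s$.*
- **(P5)** *$\mathrm{val}_\phi(\mathcal Q)\le\mathrm{val}_\phi(\mathcal D)+3\varepsilon$.*

Only (P5) is difficult. The idea is that a regularized optimal assignment barely depends on any one of the $t$ directions. Once direction $i$ is ignored, the assignment has too short a description to be correlated with the labels in that direction.

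### 4.3 From Hamming space to unit balls

Theorem 4.2 gives a distance ratio slightly below $\sqrt2$ in Euclidean space. To cross $\sqrt2$, we keep only a few tuples at each word and contract them slightly.

Start from an instance of Lemma 4.1, and set
$$k=\lceil50\Lambda\ln(\Lambda R)\rceil,\qquad\theta=\frac1{64k},\qquad\zeta=\frac\theta{128},\qquad\varepsilon=\frac1{6\Lambda(\Lambda+R)}.$$
Run Steps 1–3 with $\phi=\phi_\Lambda/(\Lambda+R)$, and write $n=|X|$.

**Step 4: Sparsification.** Keep each tuple independently with probability $k/D$. A word *survives* if the number of kept tuples containing it lies in $[3k/4,2k]$. Let $A(x)$ be the union of the supports of the kept tuples containing $x$.

**Step 5: Embedding.** Using orthonormal vectors $e_{j,a}$, map each surviving word to
$$\iota(x)=\sum_{j\notin A(x)}e_{j,x_j}+(1-\theta)\sum_{j\in A(x)}e_{j,x_j}.$$

**Theorem 4.3.** *Let $1\le\beta^2\le2+1/(4096k)$. After a fixed rescaling, with probability at least $0.98$ the resulting point set $X'$ satisfies $P_\beta(X')\ge0.8n/R$ in the YES case, and $P_1(X')\le40n/(\Lambda R)$ in the NO case.*

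**Deriving Theorem 1.1.** The upper bounds are Theorems 2.2 and 2.3, and Theorem 3.1 completes part 1. By Theorem 4.3, repeated runs of an $(\alpha,\beta)$-approximation with $\alpha<\Lambda/50$ would decide an NP-hard problem in randomized quasi-polynomial time. For $\beta\le\sqrt2$, every $\Lambda$ is allowed. For $\beta^2=2+\eta$, we may take $\Lambda=\Omega\big(1/(\eta\log(1/\eta))\big)$, because $k=O(\Lambda\log\Lambda)$. ∎

## 5 Concluding remarks

Shrinking was introduced in [3] to make each cell finite. It also determines whether the dimension matters, with thresholds at $\sqrt3$ and $\sqrt2$.

We leave three questions open. First, we do not know whether $\alpha=1$ exactly is achievable for some $\beta\in[\sqrt3,2)$. Second, for $\beta\le\sqrt2$ we exclude constant factors but do not determine their growth with $n$. Third, our main reduction is quasi-polynomial because of the code in Step 1, and we would like to base it on $\mathrm P\ne\mathrm{NP}$.

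## References

[1] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *JACM*, 1994.

[2] D. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *JACM*, 1985.

[3] E. McCarty, Q. Zhao, A. Sidiropoulos and Y. Wang. NN-Baker: A neural-network infused algorithmic framework for optimization problems on geometric intersection graphs. *NeurIPS*, 2021.

[4] T. Chan and S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. arXiv:1103.1431.

[5] M. Cáceres, S. Kisfaludi-Bak and S. Odak. Shifting is optimal under Gap-ETH. arXiv:2607.06069.

[6] M. Pilipczuk, E. J. van Leeuwen and A. Wiese. Approximation and parameterized algorithms for geometric independent set with shrinking. *MFCS*, 2017.

[7] S. Ravi, D. Rosenkrantz and G. Tayi. Heuristic and special case algorithms for dispersion problems. *Oper. Res.*, 1994.

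[8] P. Afshani and H. Hatami. Approximation and inapproximability results for maximum clique of disc graphs in high dimensions. arXiv:cs/0701009.

[9] M. Hajiaghayi and D. Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662.

[10] C. Hurkens and A. Schrijver. On the size of systems of sets every $t$ of which have an SDR. *SIAM J. Discrete Math.*, 1989.

[11] V. Nagarajan, B. Schieber and H. Shachnai. The Euclidean $k$-supplier problem. *IPCO*, 2013.

[12] J. Shearer. A note on the independence number of triangle-free graphs. *Discrete Math.*, 1983.

[13] M. Krivelevich, S. Litsyn and A. Vardy. A lower bound on the density of sphere packings via graph theory. *IMRN*, 2004.

[14] T. Feder and D. Greene. Optimal algorithms for approximate clustering. *STOC*, 1988.

[15] I. Dumer, D. Micciancio and M. Sudan. Hardness of approximating the minimum distance of a linear code. *IEEE Trans. Inf. Theory*, 2003.

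[16] Karthik C. S. and P. Manurangsi. On closest pair in Euclidean metric: Monochromatic is as hard as bichromatic. *ITCS*, 2019.

[17] A. Chandra, M. Furst and R. Lipton. Multi-party protocols. *STOC*, 1983.

[18] B. Barak, M. Hardt, T. Holenstein and D. Steurer. Subsampling mathematical relaxations and average-case complexity. *SODA*, 2011.

[19] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.

[20] F. MacWilliams and N. Sloane. *The Theory of Error-Correcting Codes*. 1977.

[21] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 2000.

[22] L. Engebretsen, P. Indyk and R. O'Donnell. Derandomized dimensionality reduction with applications. *SODA*, 2002.

[23] E. Petrank. The hardness of approximation: Gap location. *Comput. Complexity*, 1994.

[24] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

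# Supplement: Missing proofs

## S.1 Proof of Theorem 2.2

Let $O$ be a largest $\sqrt3$-separated set, and let $Y$ be the output. By Lemma 2.1, each $y\in Y$ is within distance 1 of at most two points of $O$. Regard $y$ as an edge or a loop on those points, and ignore it if there are none.

Consider a component of this multigraph, with vertex set $C\subseteq O$ and edge set $E_C\subseteq Y$. Then $|E_C|\ge|C|-1$. If equality holds, the component is a tree. It has no loops, so $C\cap Y=\emptyset$, and $(Y\setminus E_C)\cup C$ is a larger independent set. As $C\cup E_C$ is connected in $G_X$ and is not improving, we must have $|C|>b$. Thus $|E_C|\ge\frac b{b+1}|C|$ for every component, and $|O|\le(1+\varepsilon)|Y|$. There are at most $n$ swaps.

For $\beta>\sqrt3$, partition space into cubical pixels of diameter $\delta=\min\{1,(\beta-\sqrt3)/2\}$, and keep one input point per nonempty pixel. The representatives of a $\beta$-separated set are $\sqrt3$-separated. By a volume comparison, only $2^{O(d)}$ pixels are within distance 1 of a given pixel. So the graph on the representatives has degree $2^{O(d)}$ and can be built by hashing.

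Each vertex lies in $2^{O(db)}$ connected sets of size at most $2b$. After a swap, we re-examine only those sets that contain or neighbor a changed vertex. The total time is $2^{O(db)}n$. ∎

## S.2 Proof of Theorem 2.3

By Lemma 2.1, $w(X)\ge P_\beta(X)$. We first show that
$$\sum_{uv\in E(G_X)}w_uw_v\le\kappa\,w(X).\tag{1}$$
For $\beta>\sqrt2$, this follows from the unit-ball constraints.

Now let $\beta^2=2-\gamma$. Since $\gamma\le1/(4T)$, each test ball of squared radius $1-1/(4T)$ has weight at most $8T$. Fix $v,z\in X$ with $a=\|v-z\|^2\le T$. For every real $\lambda$,
$$\|u-v-\lambda(z-v)\|^2=(1-\lambda)\|u-v\|^2+\lambda\|u-z\|^2-\lambda(1-\lambda)a.$$
Taking $\lambda=\pm1/(2T)$ shows that each of the following sets lies in such a ball, and so has weight at most $8T$:

(i) the neighbors $u$ of $v$ with $\|u-z\|^2\le a$;

(ii) the neighbors $u$ of $v$ with $\|u-z\|^2\ge a+2$.

Choose $z$ of largest weight, and let $B_j=\{u\in X:\|u-z\|^2\le j\}$. Since $w(B_T)\le n\,w(B_0)$, some even $j\le T-2$ has $w(B_{j+2})\le n^{2/T}w(B_j)$.

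Charge each edge inside $B_{j+2}$ to its endpoint farther from $z$. By (i), these edges contribute at most $8Tw(B_{j+2})$ to (1). By (ii), the edges from $B_j$ that leave $B_{j+2}$ contribute at most $8Tw(B_j)$. So the edges meeting $B_j$ contribute at most $16Tn^{2/T}w(B_j)$. Delete $B_j$ and repeat on the remaining points. This proves (1), because $T\le2\log_2n$ and $n^{2/T}\le\max\{n^{16\gamma},4\}$.

We turn to the rounding. By (1), the discarded points have at most half of the total weight. Since $\beta^2\ge31/16$, each test ball of squared radius $8/9$ has weight at most 13.

Fix a remaining point $v$. Its neighbors within distance $2/3$ have weight at most 13. For any other neighbor $u$, the common neighbors of $u$ and $v$ lie in the test ball around $(u+v)/2$, so they too have weight at most 13. The sum of $w_uw_{u'}$ over ordered pairs forming a triangle with $v$ is therefore at most $2\cdot13\cdot4\kappa$.

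Given that $v$ is sampled, it lies in a sampled triangle with probability at most $52/256<1/4$. Its expected degree is at most $\sqrt\kappa/4$, so its degree exceeds $\sqrt\kappa$ with probability at most $1/4$. Hence the final graph has at least $w(X)/(64\sqrt\kappa)$ vertices in expectation.

In a triangle-free graph of maximum degree at most $\Delta$, where $\Delta\ge1$, the greedy procedure in Shearer's proof [12] finds an independent set containing an $\Omega(\log(2\Delta)/\Delta)$ fraction of the vertices. With $\Delta=\sqrt\kappa$ we get $\mathbf E|Y|=\Omega(w(X)\log\kappa/\kappa)$. ∎

## S.3 Proof of Theorem 3.1

MIS is APX-hard on cubic graphs [21]. Replace every edge by a path with 11 edges. This adds exactly 5 per original edge to the independence number. The original independence number is at least a quarter of the number of vertices, so a constant gap remains. We embed the subdivided graph with edges of length 1 and non-edges of length at least $\sqrt3$.

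Let $h=\sqrt3/2$. Place the original vertices at the corners of a regular simplex of side $8h+1$. Give each vertex $v$ a private plane, orthogonal to the simplex and to the other planes. In it, choose three unit vectors $w_{v,e}$ at angles of $120^\circ$, one for each incident edge $e$.

For $e=vv'$, let $f$ be the unit vector from $v$ towards $v'$. The five path vertices nearest to $v$ are $v+aw_{v,e}+bf$ for
$$(a,b)=(1,0),\ (\tfrac32,h),\ (1,2h),\ (\tfrac12,3h),\ (0,4h).$$
Those nearest to $v'$ are placed symmetrically. All 11 steps have length 1. There are three kinds of non-adjacent pairs.

- *Same path.* Consecutive steps have inner product at least $1/2$, so two steps span at least $\sqrt3$. Three or more steps advance at least $2h=\sqrt3$ along $f$.
- *Two paths meeting at $v$, with neither point equal to $v$.* Project onto the simplex. If one point lands at distance at least $3h$ from $v$, the pair is at distance at least $3h\sin60^\circ=9/4$. Otherwise their coefficients satisfy $a,a'\ge1$, and the private plane contributes $a^2+aa'+a'^2\ge3$ to the squared distance.
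- *Disjoint paths.* Their projections are at distance at least $(8h+1)/\sqrt2$.

For any fixed $\xi>0$, deterministic dimension reduction [22] maps $n$ points into dimension $O(\xi^{-2}\log n)$ with distortion $1+\xi$. After scaling and rounding, edges have length at most 1 and non-edges have length above $\beta$. Then $P_1$ and $P_\beta$ both equal the independence number. Finally, $2^{2^{o(d)}}=2^{n^{o(1)}}$ when $d=O(\log n)$. ∎

## S.4 Proof of Lemma 4.1

It is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring violates a constant fraction of the edges [23]. Consider the game in which one prover properly colors a random edge, and the other colors a random endpoint of it. Repeat it $\nu=O(\log\Lambda)$ times in parallel.

By [24], we obtain a projection game for which it is NP-hard to distinguish value 1 from value at most $1/\Lambda$. Its bipartite graph $(U,W,E)$ is simple and left-regular. The left alphabet is $[R]$ with $R=6^\nu$, the right alphabet is $[3^\nu]$, and every projection $\pi_{uw}$ is exactly $2^\nu$-to-one.

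Let $V=U\times[R]$. To sample a tuple, take the right endpoint $w$ of a random edge. For each right label $b$ independently, choose a random neighbor $u$ of $w$ and include the *block* $\{(u,a):\pi_{uw}(a)=b\}$. The tuple has $R$ distinct entries, and each element appears with probability $1/|U|=R/N$. The graph of a perfect left labeling is an exact hitting set.

Now suppose the value is at most $1/\Lambda$, and fix $S\subseteq V$. Write $S_u=\{a:(u,a)\in S\}$ and $\ell=\mathbf E_u|S_u|$. Then $\ell$ is also the expected number $j$ of entries of a tuple that lie in $S$.

Given $w$, the events "block $b$ meets $S$" are independent. Let $m_w$ be their largest probability, attained at $b_w$. Split the events into two groups whose unions have probabilities $p_1\le p_2\le p_1+m_w$; this is achieved by always adding the next event to the group whose union is less likely. Then
$$\mathbf E[\mathbf 1_{j=1}-\Lambda\mathbf 1_{j\ge2}\mid w]\le p_1+p_2-\Lambda p_1p_2\le m_w+2p_1-\Lambda p_1^2\le m_w+1/\Lambda.$$

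Let $\tau=\mathbf E\,m_w=\Pr_{uw}[b_w\in\pi_{uw}(S_u)]$. Label $w$ by $b_w$, and label $u$ by a random element of $S_u$ when $S_u\neq\emptyset$. By Cauchy–Schwarz, $\tau^2$ is at most $\ell$ times the expected fraction of satisfied edges. So $\tau\le\sqrt{\ell/\Lambda}\le\ell/2+1/(2\Lambda)$, and
$$\mathbf E\,\phi_\Lambda\le\tau+1/\Lambda-\ell/2\le3/(2\Lambda).\qquad∎$$

## S.5 Proof of Theorem 4.2

We have $|\Gamma|\ge K=N^{\omega(1)}$ and $mt=\mathrm{polylog}\,N$. In particular, all of $\mathbb F^{mt}$ can be enumerated in the stated time.

**Distances.** Distinct points of $\Gamma$ with the same color differ in more than $2r=2(1-\zeta)s$ positions. Applied to $1_J$ and $1_{J'}$, this gives $|J\cap J'|<\zeta s$. Property (P2) follows, with support $J$ placed in block $i$.

If $x\in\Gamma$ has color $c\ne0$, then $x-c1_J$ is zero or has weight above $2r$. So $x$ has weight at least $2r-s=(1-2\zeta)s$, which gives (P3).

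Given an exact hitting set $V^*$, let $X^*=\{x\in X:\pi_1(x)\in V^*\}$. It meets every tuple of $\mathcal Q$ exactly once. If two of its words differ in at least two blocks, their distance is at least $2(1-2\zeta)s$. Otherwise they share a fiber. The label of that fiber has only one entry in $V^*$, so the differing blocks have the same color and are at distance above $2r$. This proves (P4).

**Degrees.** Let $\rho_i(x)$ be the common value of $\pi_j(x)$ over $j\ne i$ if there is one, and $\bot$ otherwise. For $j\neq i$, distinct points of an $i$-fiber lie in distinct $j$-fibers. So along an $i$-fiber the values $\rho_i(x)$ are independent, and they do not depend on the labels in direction $i$. Each equals a given $v\in V$ with probability
$$q=(R/(LN))^{t-1}=N^{-O(1)}.$$
In an $i$-fiber labeled $((v_a,c_a))_a$, a point of color $c_a$ lies in $X$ exactly when $\rho_i(x)=v_a$.

Condition on the label of an $i$-fiber. The number of its points in $X$ is $\mathrm{Bin}(R|\Gamma|/L,q)$. For a point $x$ of a listed color, the number of lines through $x$ whose other $R-1$ points of listed colors lie in $X$ is $\mathrm{Bin}(K,q^{R-1})$. Both means are $N^{\omega(1)}$. Put
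$$n_0=Rq|\Gamma|^t/L,\qquad\Delta=Kq^{R-1},\qquad M=\Delta n_0/R.$$
By Chernoff and union bounds, with probability $1-o(1)$ we have $|X|=(1\pm o(1))n_0$, and every word lies in $(1\pm o(1))\Delta$ tuples of each $\mathcal Q_i$. This gives (P1) with $D=t\Delta$, and also $|\mathcal Q_i|=(1\pm o(1))M$.

**Two lemmas for (P5).** Extend $\phi$ multilinearly to $[0,1]^R$. Its partial derivatives are bounded by 2 in absolute value. Fractional assignments do not increase $\mathrm{val}_\phi$, because tuples have distinct entries. Let $\mathrm{clip}$ denote the nearest-point map $\mathbb R\to[0,1]$.

The *profile* of $g:\Gamma\to\Sigma$ at $x$ is the distribution of $(g(x+c1_J))_{c\in\mathbb F\setminus\{0\}}$ for uniform $J\in\mathcal J$.

**Lemma S.1.** *If $|\Sigma|=N^{O(1)}$, the maps $\Gamma\to\Sigma$ can be split into $\exp(|\Gamma|N^{-\omega(1)})$ classes so that, at every $x$, two maps of the same class have profiles within total variation distance $N^{-\omega(1)}$.*

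*Proof.* Fix $g$. Let $P$ contain each point of $\Gamma$ independently with probability $\tau=K^{-1/(6L)}$. For a point $x$ and a pattern in $\Sigma^{L-1}$, count the lines through $x$ that show this pattern and have their other $L-1$ points in $P$.

These lines are disjoint away from $x$. By Hoeffding's inequality, the count is within $K^{2/3}$ of its mean except with probability $2\exp(-2K^{1/3})$. The mean is the probability of the pattern times $K\tau^{L-1}\ge K^{5/6}$.

By a union bound and Markov's inequality, there is a set $P$ with $|P|\le2\tau|\Gamma|$ such that $(P,g|_P)$ determines all pattern probabilities at all points within $K^{-1/6}$. Classify $g$ by one such pair. There are at most $(1+|\Gamma||\Sigma|)^{2\tau|\Gamma|}$ pairs, and only $N^{O(1)}$ patterns. ∎

For a line $z$, a label $\lambda=((v_a,c_a))_a$, and maps $\rho:\Gamma\to V\cup\{\bot\}$ and $F:\Gamma\to[0,1]$, define
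$$\mathrm{pay}(z,\lambda,\rho,F)=q^{-R}\prod_{a=1}^R\mathbf 1[\rho(z(c_a))=v_a]\cdot\phi\big(F(z(c_1)),\dots,F(z(c_R))\big).$$
Let $\Psi(\rho,F)=\mathbf E_{z,\lambda}\,\mathrm{pay}(z,\lambda,\rho,F)$, for a uniform line and a fresh random label.

**Lemma S.2.** *Let the values $\rho(x)$ be independent, each equal to any given $v\in V$ with probability $q$. Except with probability $\exp(-|\Gamma|N^{-O(1)})$,*
$$\max_F\Psi(\rho,F)\le\mathrm{val}_\phi(\mathcal D)+\varepsilon+o(1).$$

*Proof.* First fix a *rule* $G:\Gamma\times(V\cup\{\bot\})\to[0,1]$, and put $G_\rho(x)=G(x,\rho(x))$. Then
$$\mathbf E_\rho\Psi(\rho,G_\rho)=\mathbf E_{z,\lambda}\,\phi\big(G(z(c_1),v_1),\dots,G(z(c_R),v_R)\big).$$
Replacing the distinct colors by independent colors changes this by at most $R^2/L\le\varepsilon$. By multilinearity, the result is the average over $z$ of the value on $\mathcal D$ of the fractional assignment $v\mapsto\mathbf E_cG(z(c),v)$. So it is at most $\mathrm{val}_\phi(\mathcal D)$.

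Changing one value $\rho(x)$ changes $\Psi(\rho,G_\rho)$ by at most $2Lq^{-R}/|\Gamma|$. By McDiarmid's inequality,
$$\Psi(\rho,G_\rho)\le\mathrm{val}_\phi(\mathcal D)+\varepsilon+1/N\tag{2}$$
except with probability $\exp(-|\Gamma|N^{-O(1)})$.

We now show that few rules suffice. Given $\rho$, let $F$ maximize $\Psi(\rho,F)-\frac1{2N|\Gamma|}\sum_xF(x)^2$. Then $\Psi(\rho,F)$ is within $1/N$ of its maximum. Write $\partial_x$ for the derivative with respect to $F(x)$. Since $\Psi$ is affine in each $F(x)$, and there are $K|\Gamma|/L$ lines,
$$F(x)=\mathrm{clip}\big(N|\Gamma|\,\partial_x\Psi\big)=\mathrm{clip}\Big(NL\,\mathbf E_J\big[\partial_x\mathbf E_\lambda\,\mathrm{pay}(x+\mathbb F1_J,\lambda,\rho,F)\big]\Big).$$
The bracket is a fixed function of $c(x)$, $\rho(x)$, and the values of $(\rho,F)$ at the other points of the line. It is bounded by $N^{O(1)}$, and it is $N^{O(1)}$-Lipschitz in the values of $F$.

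Round $F$ to multiples of $N^{-C}$ for a large constant $C$, and apply Lemma S.1 to the pair $(\rho,F)$. In the formula above, substitute the profile of a fixed representative of its class, leaving $\rho(x)$ as a free argument. This defines a rule $G$ that depends only on the class and satisfies $\|F-G_\rho\|_\infty\le N^{-C+O(1)}$, where the $O(1)$ does not depend on $C$. For large $C$ we get $\Psi(\rho,F)\le\Psi(\rho,G_\rho)+o(1)$. A union bound for (2) over the $\exp(|\Gamma|N^{-\omega(1)})$ classes finishes the proof. ∎

**Proof of (P5).** For $f:X\to[0,1]$, extended arbitrarily to $\Gamma^t$, put
$$\Phi_i(f)=\frac1M\sum_{Q\in\mathcal Q_i}\phi(f|_Q)=\mathbf E_{y,z}\,\mathrm{pay}(z,\lambda_y,\rho_i|_y,f|_y).$$
Here $y$ is a uniform $i$-fiber and $\lambda_y$ is its actual label. Let $f$ maximize
$$\frac1t\sum_i\Phi_i(f)-\frac\varepsilon{2n_0}\sum_{x\in X}f(x)^2.$$
By the degree estimates,
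$$\mathrm{val}_\phi(\mathcal Q)\le\frac1t\sum_i\Phi_i(f)+\frac\varepsilon2+o(1).\tag{3}$$

*Ignoring direction $i$.* Let $h_j(x)=n_0\,\partial_x\Phi_j(f)$. The degree estimates give $|h_j(x)|\le3R$, and optimality gives
$$f(x)=\mathrm{clip}\Big(\frac1{\varepsilon t}\sum_jh_j(x)\Big)\qquad(x\in X).$$

On a $j$-fiber, let $g$ equal $f$ rounded to multiples of $N^{-C}$ on $X$, and $\bot$ elsewhere. Up to an error $o(1)$, the value $h_j(x)$ is the expectation, under the profile of $g$ at $x$, of a function bounded by $2RK/\Delta=N^{O(1)}$. That function depends only on $c(x_j)$ and on the colors $c_1,\dots,c_R$ in the label.

Replace $g$ by the representative of its class from Lemma S.1. This defines a function $\tilde h_j$ on the whole fiber, taken to be zero at unlisted colors. It satisfies $\tilde h_j=h_j+o(1)$ on $X$, and it depends only on the class and on $c_1,\dots,c_R$. Now set
$$F_i=\mathrm{clip}\Big(\frac1{\varepsilon t}\sum_{j\ne i}\tilde h_j\Big):\Gamma^t\to[0,1].$$
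On $X$ we have $|f-F_i|\le4R/(\varepsilon t)$. Therefore
$$\Phi_i(f)\le\Phi_i(F_i)+9R^2/(\varepsilon t)\le\Phi_i(F_i)+\varepsilon.\tag{4}$$

*Counting descriptions.* An *$i$-slice* is the subset of $\Gamma^t$ obtained by fixing the $i$th block. For each $j\ne i$, it is a union of $|\Gamma|^{t-2}$ fibers in direction $j$. So the restriction of $F_i$ to any $i$-slice belongs to a family $\mathcal F$, fixed before the labels are drawn, with
$$\log|\mathcal F|\le t|\Gamma|^{t-2}\big(|\Gamma|N^{-\omega(1)}+R\log L\big)=|\Gamma|^{t-1}N^{-\omega(1)}.$$

*Replacing the labels in direction $i$.* Condition on all labels in the other directions, which fixes $\rho_i$. Fix a line $z\subset\Gamma$. For each of the $L$ slices with $x_i\in z$, fix a member of $\mathcal F$, and let $F$ denote the resulting function on these slices.

The $|\Gamma|^{t-1}$ variables $\mathrm{pay}(z,\lambda_y,\rho_i|_y,F|_y)$ are then independent and bounded by $q^{-R}$ in absolute value. By Hoeffding's inequality, their average exceeds its mean by $1/N$ with probability at most $\exp(-|\Gamma|^{t-1}N^{-O(1)})$. This survives a union bound over the at most $K|\Gamma||\mathcal F|^L$ choices. So, with probability $1-o(1)$, the estimate applies to $F_i$ and to every $z$. Averaging over $z$ gives
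$$\Phi_i(F_i)\le\mathbf E_y\Psi(\rho_i|_y,F_i|_y)+1/N.$$

With probability $1-o(1)$, Lemma S.2 holds on all $t|\Gamma|^{t-1}$ fibers at once. Hence $\Phi_i(F_i)\le\mathrm{val}_\phi(\mathcal D)+\varepsilon+o(1)$ for every $i$. Together with (3) and (4), this proves (P5). ∎

## S.6 Proof of Theorem 4.3

Condition on (P1)–(P5). A surviving word has $|A(x)|\le2ks$. If two surviving words lie in a common kept tuple, they differ exactly on its support, which lies in $A(x)\cap A(x')$. Hence
$$\|\iota(x)-\iota(x')\|^2\le r_0^2:=2s(1-\theta)^2+4ks\theta^2\le2s.$$
We rescale by a rational number slightly below $1/r_0$, so that such pairs are at distance at most 1.

**The NO case.** By (P5), $\mathrm{val}_{\phi_\Lambda}(\mathcal Q)\le2/\Lambda$. Fix $S\subseteq X$ of size $\sigma=\lceil40n/(\Lambda R)\rceil$. Let $\mu_1$ and $\mu_2$ be the expected numbers of kept tuples that meet $S$ exactly once and at least twice, respectively. By (P1),
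$$\mu_1-\Lambda\mu_2\le(1+o(1))\,k\Big(\frac\sigma2+\frac{2n}{\Lambda R}\Big)\le0.56\,k\sigma.$$
So either $\mu_1\le0.6k\sigma$ or $\mu_2\ge k\sigma/(25\Lambda)$.

Suppose that all words of $S$ survive and that their images are 1-separated. Then no kept tuple meets $S$ twice, and at least $0.75k\sigma$ kept tuples meet it once. In the first case, the Chernoff bound gives this event probability at most $e^{-k\sigma/80}$. In the second case, its probability is at most $e^{-\mu_2}$. Both are at most
$$e^{-k\sigma/(25\Lambda)}\le(\Lambda R)^{-2\sigma}.$$
There are at most $(en/\sigma)^\sigma\le(\Lambda R)^\sigma$ sets $S$. So $P_1(X')\le\sigma-1\le40n/(\Lambda R)$ with probability $1-o(1)$.

**The YES case.** Take $X^*$ from (P4). By (P1) and double counting, $|X^*|=(1\pm o(1))n/R$. For distinct surviving words $x,x'\in X^*$, let $E$ be the set of positions where they differ. Call the pair *bad* if both $|E\setminus A(x)|$ and $|E\setminus A(x')|$ are less than $s/4$.

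Since $1-(1-\theta)^2\ge\theta$, a pair that is not bad satisfies
$$\begin{aligned}\|\iota(x)-\iota(x')\|^2&\ge2|E|(1-\theta)^2+\theta s/4\\&\ge4s(1-\theta)^2-8\zeta s+\theta s/4\\&=2r_0^2+\theta s/16\ \ge\ \Big(2+\frac1{2048k}\Big)r_0^2.\end{aligned}$$
After rescaling, its distance exceeds $\beta$.

It remains to show that bad pairs are rare. Fix $x\in X^*$, reveal which tuples through $x$ are kept, and suppose that $x$ survives.

Call $x'\in X^*\setminus\{x\}$ a *candidate* if it differs from $x$ in fewer than $s/4$ positions outside $A(x)$. Two candidates that agree on $A(x)$ are at distance less than $s/2$, so they coincide by (P3). There are thus at most $L^{2ks}=N^{O(1)}$ candidates.

If $x,x'$ is a bad pair, then $x'$ is a candidate and $|A(x)\cap A(x')|\ge|E|-s/2\ge s$. So some kept tuple through $x'$ has a support meeting $A(x)$ in at least $s/(2k)>\zeta s$ positions. By (P2), such a tuple is determined by $x'$ and this intersection. This leaves at most $2^{2ks}=N^{O(1)}$ tuples per candidate.

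None of these tuples contains $x$, because $X^*$ is an exact hitting set. Each is therefore still kept with probability $k/D=N^{-\omega(1)}$. So $x$ belongs to a bad pair with probability $o(1)$.

By Chebyshev's inequality, $x$ fails to survive with probability at most $(16+o(1))/k$. The sum of these two probabilities is less than $10^{-3}$. By Markov's inequality, with probability at least $0.99$, at least nine tenths of the words of $X^*$ survive and belong to no bad pair. Their images are $\beta$-separated, so $P_\beta(X')\ge0.8n/R$. ∎
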